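# The Asymptotic Memory–Error Tradeoff in Tracking a Slow Markov Chain, and a Least Mean Square Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately a recursive algorithm with limited memory can track an $r$-dimensional regression parameter that jumps among $m$ unknown levels with transition matrix $I+\varepsilon Q$. The regressors are bounded and i.i.d., the noise is white Gaussian with variance $\sigma^2$, and the levels are bounded, separated, and drawn from a bounded density. Memory is measured by the entropy of the algorithm's state, or by the mutual information between the state and the past data. For a budget of $(br/2)\log(1/\varepsilon)$ nats with $b>1$, the least excess mean square error as $\varepsilon\to0$ is asymptotic to $\sigma^2(2\nu+r\Phi(b))\,\varepsilon\log(1/\varepsilon)$. Here $\nu$ is the jump rate of $Q$, and $\Phi(b)$ is the least miss rate of a cache of average size $b$ whose requests are generated by $Q$. It is the value of an explicit linear program. For $0<b<1$ the least error is $\varepsilon^{b+o(1)}$. The limit is attained by two least mean square (LMS) recursions, a change test, and a cache of earlier estimates, without knowledge of $Q$, $m$, or the levels.

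**Index Terms**—Adaptive filtering, caching, hidden Markov model (HMM), information constraints, least mean square algorithm, Markov chain, tracking.

## I. INTRODUCTION

This paper concerns the best performance that a recursive algorithm can achieve when it tracks a slow Markov chain. The parameter of a linear regression rests at one of finitely many levels for a time of order $1/\varepsilon$ and then moves to another. The levels are unknown, but they recur. An algorithm can therefore learn a level again at every visit, or spend memory to keep it between visits. We find the leading term of the smallest tracking error as a function of the memory, and we construct an algorithm of least mean square (LMS) type that attains it.

### A. Motivation

Yin and Krishnamurthy [20] studied this model because the optimal hidden Markov model (HMM) filter must know and store every level. In their application to multiuser detection, the number of levels is exponential in the number of users. The LMS algorithm stores one vector and needs no model. They derived its regime-switching limit and asked whether such a cheap algorithm, improved by iterate averaging, can be asymptotically optimal.

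To settle a question of this kind one has to know what the best algorithm of a given size can do. One would also like to know what is gained by each additional stored vector, which levels should be stored, and whether it helps to store them coarsely or in coded combinations.

### B. Main Results

We assume bounded i.i.d. regressors independent of the chain, white Gaussian noise, and bounded, separated levels drawn from a bounded density. The model is fixed as $\varepsilon\to0$. Put $L=\log(1/\varepsilon)$ and $U=rL/2$. Thus $U$ nats describe one level to precision $\sqrt\varepsilon$.

1) In Section III we show that, among all recursions whose state has entropy at most $bU$ with $b>1$, the least excess mean square error is
$$\sigma^2\,\varepsilon L\,\big(2\nu+r\Phi(b)+o(1)\big).\tag{1}$$
The same holds if only the mutual information between the state and the past data is bounded by $bU$. Each jump costs $2\sigma^2L$, whatever its size, and each cache miss costs a further $r\sigma^2L$. For $0<b<1$ the order of the error changes to $\varepsilon^{b+o(1)}$.

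2) The lower bound puts no restriction on what the state represents. Its proof extracts a fractional caching policy from an arbitrary algorithm. For $b>1$, it shows that storing levels coarsely or coding across levels gains nothing to first order.

3) In Section IV we attain (1) with two LMS recursions, a change test, and a cache. The algorithm knows $\varepsilon$, $\sigma$, the regressor covariance, and bounds on the size and separation of the levels. It does not know $Q$, $m$, or the levels. With $b=m$ it matches, to first order, the optimal HMM predictor that knows all of them.

4) In Section V we evaluate $\Phi$ for two families of chains. We also show that, already for a two-state HMM, constant step size LMS and its iterate averages have error at least of order $\sqrt\varepsilon$. This example corrects a mean square bound stated in [20].

### C. Context

For known levels, Khasminskii and Zeitouni [10] found the $\varepsilon\log(1/\varepsilon)$ asymptotics of the optimal filter. Simpler filters for known levels are analyzed in [7] and [17]. The term $2\nu$ in (1) is the squared-error counterpart of the result of [10]. For unknown parameters that do not recur, Merhav [14] showed that universal coding costs $r/2+1$ logarithms per segment, which corresponds to the limit $b\downarrow1$ of (1). See [5] for tracking under multiple changes.

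The value of recurring regimes was studied in [2] for prediction with experts, in [13] when the segment boundaries are supplied, and by Gafni, Iyengar, and Zeevi [6] when they are hidden. The last work gives minimax absolute-error rates up to logarithmic factors, with no constraint on memory.

Inference with finite memory goes back to work such as [8]; see [19] for a constant Gaussian mean. The mutual information constraint we use is that of [11] and [18]. Wen *et al.* [18] solve the constrained problem for linear Gaussian dynamics under technical conditions. To our knowledge, the tradeoff for recurring unknown regimes has not been determined before.

Paging with Markov requests was introduced in [9]. Bilardi and Versaci [1] treated a constraint on the average cache size and showed that the problem separates over the items. Lemma 2.2 is a form of that fact, and our contribution is its equivalence with the tracking problem. We also use the relation between causal error and information [4], the cumulative sum test [16] with an estimated alternative [12], and the idea of combining fixed and adaptive models [15].

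A prime denotes transposition and logarithms are natural. The letter $K$ denotes a positive constant that may depend on the model and on $b$, but not on $\varepsilon$ or on time. All estimates are for sufficiently small $\varepsilon$. The longer proofs are in the Appendix.

## II. FORMULATION

The observations are
$$y_n=\varphi_n'\theta_n+e_n,\qquad \theta_n=a_{\alpha_n}\in\mathbb R^r,\qquad n\ge0.\tag{2}$$
The chain $\{\alpha_n\}$, the regressors $\{\varphi_n\}$, the noise $\{e_n\}$, and the levels $a=(a_1,\dots,a_m)$ are mutually independent.

### A. Assumptions on the Markov Chain and the Signals

**(A1):** $\{\alpha_n\}$ is a stationary Markov chain on $\{1,\dots,m\}$, $m\ge2$, with transition matrix $I+\varepsilon Q$, where $Q=(q_{ij})$ is an irreducible generator. We write $\pi$ for its stationary law, $q_i=-q_{ii}$, and $\nu=\sum_i\pi_iq_i$.

**(A2):** The $\varphi_n$ are i.i.d. and bounded, and $A=E\varphi_n\varphi_n'$ is positive definite. The $e_n$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

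**(A3):** The vector $a$ has a bounded density on $\mathbb R^{rm}$. With $|x|_A^2=x'Ax$, there are $R,d>0$ such that $|a_j|_A\le R$ and $|a_i-a_j|_A\ge d$ for $i\ne j$, almost surely.

### B. Trackers and Their Memory

A *tracker* is any measurable recursion on a standard Borel space of the form
$$S_{n+1}=f_n(S_n,\varphi_n,y_n,\xi_n),\qquad \widehat\theta_n=g_n(S_n).\tag{3}$$
The initial state is constant, and the $\xi_n$ are independent random seeds, independent of the model. The maps may depend on $\varepsilon$ and on the laws in (A1)–(A3). The error of the tracker is
$$\mathcal E=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathcal E_n,\qquad \mathcal E_n=E|\widehat\theta_n-\theta_n|_A^2 .\tag{4}$$
This is the usual excess mean square error, since $\mathcal E_n=E(y_n-\varphi_n'\widehat\theta_n)^2-\sigma^2$.

Let $\mathcal D_n=\{(\varphi_k,y_k):k<n\}$. Denote by $\mathcal E_H(B)$ and $\mathcal E_I(B)$ the infima of $\mathcal E$ under the respective constraints
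$$\sup_nH(S_n)\le B,\qquad\qquad \sup_nI(S_n;\mathcal D_n)\le B.\tag{5}$$
Clearly $\mathcal E_I(B)\le\mathcal E_H(B)$.

*Remark 2.1:* The first constraint bounds the expected length of a binary description of the state. The second also admits noisy real-valued states. Both are averages. A machine with at most $e^B$ states satisfies both, so our lower bounds apply to it. Our upper bound is not a bound on peak memory.

Replacing $\varphi_n$ by $A^{-1/2}\varphi_n$ and $a_j$ by $A^{1/2}a_j$, we assume from now on that $A=I$.

### C. A Caching Problem

For $b\ge1$, let $\Phi(b)$ be the value of the linear program
$$\begin{aligned}&\text{minimize}&&F=\sum_j\sum_{i\ne j}(\pi_i-z_{ij})q_{ij}\\ &\text{subject to}&&M=\sum_{i,j}z_{ij}\le b,\qquad z_{jj}=\pi_j,\\ &&&0\le q_iz_{ij}\le\sum_{k\ne i}z_{kj}q_{ki}\quad(i\ne j).\end{aligned}\tag{6}$$

To interpret it, let a *policy* be an array $p=(p_{ij})_{i\ne j}$ with entries in $[0,1]$. Whenever the chain enters $i$, the item $i$ is put in a cache. Each other cached item $j$ is kept with probability $p_{ij}$ and erased otherwise. The stationary probability that $\alpha_n=i$ and $j$ is cached is
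$$z_{ij}(p)=E\Big[1_{\{\alpha_n=i\}}\prod p_{kj}\Big].\tag{7}$$
The product runs over the successive states $k$ entered by the two-sided stationary chain since it was last in $j$. For $z=z(p)$, the quantity $M=M(p)$ is the mean cache size, and $\varepsilon F(p)$ is the probability per step of entering a state that is not cached.

**Lemma 2.2:** Assume (A1).

i) The arrays satisfying the constraints of (6), other than $M\le b$, are exactly the arrays $z(p)$. Moreover, $z(p)$ does not depend on $\varepsilon$ and is continuous in $(p,Q)$.

ii) $\Phi$ is convex, piecewise linear, and nonincreasing, with $\Phi(1)=\nu$ and $\Phi(b)=0$ for $b\ge m$.

iii) We have
$$\Phi(b)=\max\Big\{-\sum_j\pi_j(Qv_j)(j)-\lambda(b-1)\Big\}.\tag{8}$$
The maximum is over $\lambda\ge0$ and functions $v_j:\{1,\dots,m\}\to[0,1]$ with $v_j(j)=1$ and $(Qv_j)(i)\le\lambda$ for $i\ne j$.

## III. THE MEMORY–ERROR TRADEOFF

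Recall that $L=\log(1/\varepsilon)$ and $U=rL/2$.

**Theorem 3.1:** Assume (A1)–(A3), and let $\mathcal E_*$ be either $\mathcal E_H$ or $\mathcal E_I$.

i) For $b>1$,
$$\lim_{\varepsilon\to0}\frac{\mathcal E_*(bU)}{\sigma^2\varepsilon L}=2\nu+r\Phi(b).\tag{9}$$

ii) For $0<b<1$, $\ \log\mathcal E_*(bU)/\log\varepsilon\to b$.

This follows from the next theorem and the construction in Section IV.

**Theorem 3.2:** Assume (A1)–(A3).

i) For $b\ge1$, $\ \mathcal E_I(bU)\ge\sigma^2\varepsilon L(2\nu+r\Phi(b))-K\varepsilon\log L$.

ii) For $0<b<1$, $\ \mathcal E_I(bU)\ge\varepsilon^b/K$.

iii) A tracker with unlimited memory that is told $a$ has $\mathcal E\ge2\sigma^2\nu\varepsilon L-K\varepsilon\log L$.

*Remark 3.3:* The proof rests on one inequality: every nat that the data reveal beyond the current state costs at least $2\sigma^2$ in squared error. The data reveal about $L$ nats at each jump. They also reveal whatever the tracker learns about the levels. The chain rule, taken in a fixed order, divides the information in the state into one share per level. These shares behave like the contents of a cache, and (8) bounds from below the rate at which they must be replenished.

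## IV. AN LMS ALGORITHM WITH A CACHE

Fix $b\ge1$ and set
$$w=\lceil L^{5/4}\rceil,\quad \mu=L^{-1/2},\quad \rho=L^{-1/16},\quad \eta=L^{-3},\quad \delta=\frac1{\log L},\quad T=\Big\lceil\frac1{\varepsilon\sqrt L}\Big\rceil.\tag{10}$$
Let $\Pi$ be the projection onto $[-R,R]^r$. Let $[x]_s$ denote $x$ with each coordinate rounded toward zero to a multiple of $s$. A *block* consists of $w$ consecutive times, and its *estimate* is
$$\psi=\Pi\Big(\frac1w\sum_{n\in\text{block}}[\varphi_ny_n]_\eta\Big).\tag{11}$$

### A. The Algorithm

*1) Calibration:* Partition $[-R,R]^r$ into a fixed number of cubic cells of diameter at most $d/10$. Let $D=\lceil1/(\varepsilon L)\rceil$ and $J=\lceil L^8\rceil$. For $0\le k\le J$, find the cell containing the estimate of the block that starts at time $kD$. Count the visits to each cell and the transitions between each pair of cells.

Among the cells visited at least four times, join into clusters those whose centers are less than $d/2$ apart. Choose a center $\bar a_j$ in each cluster. With $\widehat N_{ij}$ the number of transitions from cluster $i$ to cluster $j$, define a generator $\widehat Q$ by $\widehat q_{ij}=L\widehat N_{ij}/\sum_k\widehat N_{ik}$ for $i\ne j$. If this does not give an irreducible generator on at least two states, output zero forever. Otherwise let $\widehat p$ be an optimal policy in (6) for $\widehat Q$, and put $p=(1-\delta)\widehat p$.

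Wait another $\lceil L/\varepsilon\rceil$ steps. Then divide time into consecutive blocks with estimates $\psi_0,\psi_1,\dots$, and run the following components.

*2) Fast filter:* Starting from zero, run the constant step size LMS recursion
$$u_{n+1}=\big[\Pi\big(u_n+\mu\varphi_n(y_n-\varphi_n'u_n)\big)\big]_\eta.\tag{12}$$

*3) Active index:* The *label* of block $k$ is the index of the $\bar a_j$ nearest to $\psi_k$. The *active index* $\ell_n$ starts as the label of block $0$. If at the end of a block the last two labels agree and differ from the active index, the active index takes their value. We call this a *switch*.

*4) Cache:* The cache is empty until the first switch. It holds at most one entry per index, and an entry is either *learning* or *frozen*. At a switch to $i$:

- Erase any learning entry.
- Keep each frozen entry $j\ne i$ with probability $p_{ij}$.
- If $i$ has no entry, create a learning entry with value $c=0$ and age $t=0$.

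Only the entry of the active index is updated, and only while it is learning:
$$c\leftarrow\Big[\Pi\Big(c+\frac1{t+1}\varphi_n(y_n-\varphi_n'c)\Big)\Big]_{\varepsilon^3},\qquad t\leftarrow t+1.\tag{13}$$
When $t$ reaches $T$, replace $c$ by $[c]_{\sqrt\varepsilon}$ and freeze the entry.

*5) Alarm and output:* For $k\ge1$, test $k$ runs during blocks $k$, $k+1$, and $k+2$. It starts from $G=0$ and updates $G\leftarrow(G+X_n)^+$, where
$$X_n=\left[\frac{(y_n-\varphi_n'\psi_{k-1})^2-(y_n-\varphi_n'u_n)^2}{2\sigma^2}-\rho\right]_\eta.\tag{14}$$
The *alarm* is on at time $n$ if a test running at time $n$ has already reached $(1+\delta)^2L$. The output $\widehat\theta_n$ is $u_n$ if the alarm is on, and is the value $c_n$ of the active entry otherwise. Before the first switch the output is zero.

### B. Asymptotic Optimality

**Theorem 4.1:** Assume (A1)–(A3) and let $b\ge1$. The above tracker depends only on $\varepsilon,b,A,\sigma,R,d$, and as $\varepsilon\to0$ it satisfies
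$$\sup_nH(S_n)\le(b+o(1))U,\qquad \mathcal E\le\sigma^2\varepsilon L\,\big(2\nu+r\Phi(b)+o(1)\big).\tag{15}$$

*Remark 4.2:* After calibration, and apart from whitening the regressors, the algorithm uses $O(r)$ arithmetic operations per sample and $O(mr)$ more per block. The density assumption in (A3) is needed only for the lower bounds.

*Proof of Theorem 3.1:* The lower bounds follow from Theorem 3.2. For $b>1$, apply Theorem 4.1 with $b_1\in(1,b)$ and let $b_1\uparrow b$, using the continuity of $\Phi$.

For $b<1$, take $b_1\in(0,b)$ and run the algorithm with $p=0$, freezing entries with mesh $\varepsilon^{b_1/2}$. The values of the entries affect neither switches nor alarms, so the coarser mesh changes each output by at most $K\varepsilon^{b_1/2}$. Hence $\mathcal E\le K\varepsilon^{b_1}$. There is at most one entry, and when frozen it takes at most $e^{b_1U+K}$ values. The count (26) in the Appendix then gives $H(S_n)\le(b_1+o(1))U$. Let $b_1\uparrow b$. $\square$

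## V. EXAMPLES: LINEAR TRACKERS AND THE VALUE OF MEMORY

### A. HMM With Two States

Let $r=1$, $\varphi_n=1$, $m=2$, and $q_{12}=q_{21}=1$. Fix the levels and put $\Delta=|a_1-a_2|$. The autocovariance of $\theta_n$ at lag $k$ is $(\Delta^2/4)(1-2\varepsilon)^{|k|}$. In steady state, LMS with any step size $\mu\in(0,1)$ gives $\widehat\theta_n=\sum_{k\ge1}\mu(1-\mu)^{k-1}y_{n-k}$. Summing geometric series yields
$$E(\widehat\theta_n-\theta_n)^2=\frac{\mu\sigma^2}{2-\mu}+\frac{\varepsilon\Delta^2}{(2-\mu)(\mu+2\varepsilon-2\varepsilon\mu)}.\tag{16}$$
The minimum over $\mu$ is asymptotic to $\sigma\Delta\sqrt\varepsilon$.

Iterate averaging cannot improve this, because it is linear in the observations. The steady-state error $P$ of the best affine predictor solves the Riccati equation
$$P=(1-2\varepsilon)^2\frac{P\sigma^2}{P+\sigma^2}+\varepsilon(1-\varepsilon)\Delta^2,$$
so again $P\sim\sigma\Delta\sqrt\varepsilon$. In contrast, $\Phi(b)=2-b$ for $1\le b\le2$ by Section V-B. Theorem 4.1 therefore gives an error of at most $(4-b+o(1))\sigma^2\varepsilon L$.

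*Remark 5.1:* Formula (16) uses only the variance of the noise, so it also holds for bounded i.i.d. noise. For $\mu=\varepsilon$ it tends to $\Delta^2/6$. This agrees with the switching differential equation of [20, Th. 3.5], but it contradicts the $O(\mu)$ bound of [20, Th. 3.1 and Cor. 3.2]. The step that fails is [20, eq. (42)], since $E_n(\theta_n-\theta_N)$ is of order one for large $N$. Our proofs use no result of [20].

### B. Chains Without Locality

Let $t_{ij}$ be the mean hitting time of $j$ from $i$ for the generator $Q$, with $t_{jj}=0$, and let $t_*=\max_{i,j}t_{ij}$. In (8) take $v_j(i)=1-t_{ij}/t_*$ and $\lambda=1/t_*$. Then $Qv_j=\lambda$ off $j$, and $\pi Qv_j=0$ gives $-\pi_j(Qv_j)(j)=(1-\pi_j)/t_*$. Together with convexity, this yields
$$\frac{m-b}{t_*}\le\Phi(b)\le\nu\,\frac{m-b}{m-1},\qquad1\le b\le m.$$
In particular, no budget $b<m$ suffices to match the optimal HMM predictor.

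If $q_{ij}=1/(m-1)$ for all $i\ne j$, then $\nu=1$ and $t_*=m-1$, so the two bounds coincide. Halving the relearning term then requires storing about half of the levels.

### C. A Chain With Locality

Let the chain be the walk on a cycle of length $m$ with $q_{i,i\pm1}=1/2$. Let $b$ be an integer with $2\le b\le m/2$, and put $s_{ij}=(1-\operatorname{dist}(i,j)/b)^+$. The array $z_{ij}=s_{ij}/m$ is feasible in (6) and has value $1/b$. The choice $v_j(i)=s_{ij}^2$, $\lambda=1/b^2$ is feasible in (8) and has the same value. Hence
$$\mathcal E_*(bU)\sim\sigma^2\varepsilon L\,(2+r/b),$$
whatever the number of levels. For $2\le r\le m/2$, memory for $r$ levels already comes within a factor $3/2$ of the optimal HMM predictor.

## VI. CONCLUSION

Under (A1)–(A3), tracking a slow Markov chain with limited average memory separates, to first order, into detecting the jumps and managing a cache. LMS recursions suffice to attain the resulting limit.

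The results are asymptotic, and we have not optimized the lower-order terms or the length of the calibration. We have not determined the limit under a bound on peak memory, where the working space of (13) must also be counted. Nor have we treated correlated regressors, or regressors whose law depends on the regime, as in the autoregressive and multiuser models of [20].

## APPENDIX
## PROOFS OF RESULTS

We use two elementary facts. First, a random vector $X\in\mathbb Z^k$ satisfies
$$H(X)\le\tfrac k2\log(1+E|X|^2)+K.\tag{17}$$
To see this, add an independent uniform vector on the unit cube and apply the Gaussian maximum entropy bound [3].

Second, call a block *bad* if $\alpha_n$ equals a constant $j$ on it and its estimate satisfies $|\psi-a_j|>\rho$. Given $a$ and the chain, the vectors $\varphi_ny_n$ on such a block are i.i.d. and sub-Gaussian with mean $a_j$. The conditional probability that a block is bad is therefore at most
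$$\beta=Ke^{-w\rho^2/K}\le Ke^{-L^{9/8}/K},\tag{18}$$
which is smaller than every power of $\varepsilon$.

### A. Proof of Lemma 2.2

Conditioning (7) on $\alpha_{n-1}$ gives
$$q_iz_{ij}=p_{ij}\sum_{k\ne i}z_{kj}q_{ki}\quad(i\ne j),\qquad z_{jj}=\pi_j.$$
For fixed $j$, this is a fixed-point system in the unknowns $q_iz_{ij}$, $i\ne j$. Its matrix is dominated by the transition matrix of the jump chain killed at $j$, whose spectral radius is less than one. The solution is therefore unique and continuous in $(p,Q)$, and it satisfies the constraints.

Conversely, given $z$ satisfying the constraints, solve the displayed equations for $p_{ij}$, with $0/0=0$. Then $p$ is a policy and $z=z(p)$ by uniqueness. This proves i).

In particular $z_{ij}\le\pi_i$, so $\Phi\ge0$. For $b=1$ all off-diagonal entries vanish. For $b\ge m$ the array $z_{ij}=\pi_i$ is feasible. The remaining statements of ii) are standard properties of the value of a linear program.

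For iii), attach a multiplier $\lambda\ge0$ to $M\le b$ and multipliers $v_j(i)\ge0$ to the upper bounds on $q_iz_{ij}$. With $v_j(j)=1$, the Lagrangian equals
$$-\sum_j\pi_j(Qv_j)(j)-\lambda(b-1)+\sum_j\sum_{i\ne j}z_{ij}\big(\lambda-(Qv_j)(i)\big).$$
Strong duality gives (8) without the restriction $v_j\le1$.

Now replace $v_j$ by $\min(v_j,1)$. At states where $v_j\le1$, including $j$, the value of $Qv_j$ does not increase. At the other states it becomes nonpositive. So feasibility is preserved and the objective does not decrease. $\square$

### B. Proof of Theorem 3.2

Fix a tracker with $I(S_n;\mathcal D_n)\le bU$ for all $n$. Let $\omega$ denote the whole path of the chain. Let $\bar a$ be $a$ rounded to a fixed grid so that $|\bar a_j-a_j|\le d/4$, and let $\widehat a=[a]_{\sqrt\varepsilon}$. Put $W=\lceil L^3\rceil$ and
$$Z=\{(\varphi_k,y_k,\xi_k):n\le k<n+W\},\qquad \mathcal T=(S_n,\bar a,\alpha_0,\dots,\alpha_n).$$

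*Step 1 (error pays for information):* Expand $I(a,\omega;Z\mid\mathcal T)$ by the chain rule over $k$. The pair $(\varphi_k,\xi_k)$ is independent of $a$, $\omega$, and the past, so it contributes nothing. The estimate $\widehat\theta_k$ is a function of $S_n$ and the earlier terms of $Z$.

By the Gaussian maximum entropy bound, the conditional differential entropy of $y_k$ is thus at most $\frac12\log(2\pi e(\sigma^2+\mathcal E_k))$. Given also $(a,\omega)$, it equals $\frac12\log(2\pi e\sigma^2)$. The $k$th term is therefore at most $\mathcal E_k/(2\sigma^2)$. Splitting the same information between $\omega$ and $a$, we obtain
$$\frac1{2\sigma^2}\sum_{k=n}^{n+W-1}\mathcal E_k\ \ge\ I(\omega;Z\mid\mathcal T)+\mathcal I_n,\qquad \mathcal I_n=I(a;Z\mid S_n,\bar a,\omega).\tag{19}$$

*Step 2 (information about jumps):* We have $P(\alpha_{n+W}\ne i\mid\alpha_n=i)=\varepsilon Wq_i+O(\varepsilon^2W^2)$. By the Markov property,
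$$H(\alpha_{n+W}\mid\mathcal T)=H(\alpha_{n+W}\mid\alpha_n)\ge\varepsilon W(\nu L-K\log L).$$
Guess $\alpha_{n+W}$ by the index of the $\bar a_j$ nearest to the estimate (11) of the last $w$ samples of $Z$. By (18), the guess is wrong with probability at most $K\varepsilon w$. Fano's inequality gives $H(\alpha_{n+W}\mid Z,\mathcal T)\le K\varepsilon wL\le K\varepsilon W$. Hence
$$I(\omega;Z\mid\mathcal T)\ge\varepsilon W(\nu L-K\log L).\tag{20}$$

Steps 1 and 2 do not use the memory constraint. They remain valid with $\bar a=a$ for a tracker that is told $a$. Averaging (19) over $n$ then proves iii).

*Step 3 (the cache defined by a tracker):* Write $H_\omega$ and $I_\omega$ for entropy and information under the law conditioned on a given path $\omega$. Let $\bar U=U+O(1)$ be the logarithm of the number of points of $\sqrt\varepsilon\,\mathbb Z^r$ in $[-R,R]^r$. Define
$$h_j(n)=H_\omega(\widehat a_j\mid S_n,\bar a,\widehat a_1,\dots,\widehat a_{j-1}),\qquad x_j(n)=\bar U-h_j(n).$$
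Both lie in $[0,\bar U]$ and depend on $\omega$ only through $\alpha_0,\dots,\alpha_{n-1}$. We establish three properties.

The first is a bound on the total content. The bounded density gives $H(\widehat a)\ge mU-K$, and $H(\bar a)\le K$. By data processing, $I(\widehat a;S_n\mid\omega)\le I(a,\omega;S_n)\le bU$. Thus $H(\widehat a\mid S_n,\bar a,\omega)\ge(m-b)U-K$, which by the chain rule means
$$E\sum_jx_j(n)\le bU+K.\tag{21}$$

The second is that the current level must be stored. Apply (17) to the integer vector $(\widehat a_{\alpha_n}-[\widehat\theta_n]_{\sqrt\varepsilon})/\sqrt\varepsilon$. This gives
$$Eh_{\alpha_n}(n)\le H(\widehat a_{\alpha_n}\mid S_n)\le\tfrac r2\log(1+\mathcal E_n/\varepsilon)+K.\tag{22}$$
Since $x_{\alpha_n}\le\sum_jx_j$, (21) and (22) imply $1+\mathcal E_n/\varepsilon\ge\varepsilon^{b-1}/K$. This proves ii).

The third is that the shares grow only through new information. Since $S_{n+W}$ is a function of $(S_n,Z)$,
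$$x_j(n+W)-x_j(n)\le I_\omega(\widehat a_j;Z\mid S_n,\bar a,\widehat a_1,\dots,\widehat a_{j-1}).$$
The right sides are nonnegative and sum to $I_\omega(\widehat a;Z\mid S_n,\bar a)$. Therefore
$$E\sum_j\big(x_j(n+W)-x_j(n)\big)^+\le\mathcal I_n.\tag{23}$$

*Step 4 (a Lyapunov function):* Let $b\ge1$, let $(\lambda,v)$ attain (8), and set $V_n=\sum_jv_j(\alpha_n)x_j(n)$. Using $0\le v_j\le1$, (23), and the Markov property, we get
$$E(V_{n+W}-V_n)\le\mathcal I_n+\varepsilon W\,E\sum_jx_j(n)(Qv_j)(\alpha_n)+K\varepsilon^2W^2U.$$
On the event $\alpha_n=i$, feasibility in (8) gives
$$\sum_jx_j(n)(Qv_j)(i)\le\lambda\sum_jx_j(n)+\big((Qv_i)(i)-\lambda\big)\big(\bar U-h_i(n)\big).$$
By (21) and (8), the expectation of the right side is at most $-U\Phi(b)+K+KEh_{\alpha_n}(n)$. Consequently
$$\mathcal I_n\ge E(V_{n+W}-V_n)+\varepsilon W\big(U\Phi(b)-K-KEh_{\alpha_n}(n)\big).$$

Insert this and (20) in (19), average over $n<N$, and let $N\to\infty$. The terms in $V$ telescope, and $V_n\le m\bar U$. We may assume $\mathcal E\le\varepsilon L^2$, since otherwise there is nothing to prove. Then (22) and Jensen's inequality bound the limiting average of $Eh_{\alpha_n}(n)$ by $K\log L$. We arrive at
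$$\frac{W\mathcal E}{2\sigma^2}\ge\varepsilon W\big(\nu L+U\Phi(b)-K\log L\big),$$
which is i). $\square$

### C. Proof of Theorem 4.1

A *jump at $\tau$* means $\alpha_\tau\ne\alpha_{\tau-1}$, and a *switch at $s$* means $\ell_s\ne\ell_{s-1}$. We condition on $a$. All bounds are uniform in $a$.

*Step 1 (calibration):* The sampled chain $\{\alpha_{kD}\}$ has transition matrix $P=I+Q/L+O(L^{-2})$. Let $N_{ij}$ count its first $J$ transitions, and let $N_i=\sum_jN_{ij}$. By Azuma's inequality, outside an event of probability $Ke^{-L^2/K}$ we have $|N_{ij}-N_iP_{ij}|\le L^5$ for all $i,j$.

Sum over $i$ and use $\sum_iN_{ij}=N_j+O(1)$. The probability vector $x=(N_i/J)$ then satisfies $xQ=O(1/L)$. Hence $x=\pi+O(1/L)$, and $LN_{ij}/N_i=q_{ij}+O(1/L)$ for $i\ne j$.

Given the past, each calibration block contains a jump or is bad with probability at most $K\varepsilon w$. Four or more blocks do so with probability at most $(KJ\varepsilon w)^4\le\varepsilon^3$.

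Exclude both exceptional events. Every cell visited four times then has its center within $d/5$ of a level, and every level has such a cell. The clusters therefore correspond bijectively to the levels. After relabeling, $|\bar a_j-a_j|\le d/5$ and $\widehat N_{ij}=N_{ij}+O(1)$. Thus $\widehat Q=Q+O(1/L)$, and $\widehat Q$ is irreducible.

Apply an optimal policy for $Q$ to the generator $\widehat Q$, taking the zero policy if $b=1$. By Lemma 2.2, the resulting array has $M\le b+o(1)$ and $F=\Phi(b)+o(1)$. Multiplying its off-diagonal entries by a factor $1-o(1)$ makes it feasible in (6). So the value of (6) for $\widehat Q$ is at most $\Phi(b)+o(1)$. By uniform continuity in $(p,Q)$, the policy used by the tracker satisfies, under the true generator,
$$M(p)\le b+o(1),\qquad F(p)\le\Phi(b)+o(1),\qquad p_{ij}\le1-\delta.\tag{24}$$

The exceptional events have probability at most $2\varepsilon^3$. They add at most $K\varepsilon^3$ to the error and to the mean cache size. We henceforth condition on a successful calibration, and restart time at zero after the waiting period. The law of $\alpha_0$ is then $\pi+o(1)$.

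Write $\langle Y\rangle=\limsup_NN^{-1}\sum_{n<N}EY_n$, and write $\langle Y;\,\cdot\,\rangle$ for its restriction to an event. The time before the first switch has finite mean (see Step 4) and does not affect these averages.

*Step 2 (switches follow jumps):* Block $k$ is $[kw,(k+1)w)$. A block on which the chain is constant, and which is not bad, has the correct label. After two consecutive such blocks with the same state, the active index equals that state.

Call a jump $i\to j$ in block $k$ *isolated* if blocks $k-2,\dots,k+2$ contain no other jump and none of them is bad. Their labels are then $i,i,\ast,j,j$, with $\ast$ arbitrary. So $\ell_{kw}=i$, and exactly one switch occurs in $(kw,(k+3)w]$. It is a switch to $j$, at time $(k+2)w$ or $(k+3)w$.

Call $n\ge6w$ *regular* if $[n-6w,n+6w]$ contains at most one jump and meets no bad block. A time fails to be regular with probability at most $K(\varepsilon w)^2$. Put $\chi_n=1_{\{\ell_n\ne\alpha_n\}}$. The preceding observations give two facts.

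- If $n$ is regular and $\chi_n=1$, then $n$ lies between an isolated jump and its switch.
- A switch at a regular time is the switch of an isolated jump.

In particular, $\langle\chi\rangle\le K\varepsilon w$.

*Step 3 (contents of the cache):* Let $\mathcal C_n$ be the set of indices that have entries. We claim that, for $i\ne j$ and uniformly in $n$,
$$P(\alpha_n=i,\ j\in\mathcal C_n)\le z_{ij}(p)+o(1),\tag{25}$$
with equality for $n\ge\lceil L/\varepsilon\rceil$.

At the cost of an $o(1)$ error we may take the chain to be stationary. Consider the window $[(n-\lceil L/\varepsilon\rceil)^+,n]$. With probability $1-o(1)$ it meets no bad block, and its jumps are more than $6w$ from each other and from its ends. The switches then reproduce the jumps in order.

Suppose the window has full length and $\alpha_n=i$. Outside a further event of probability $o(1)$, the window contains the last sojourn in $j$, and that sojourn is longer than $T+3w$. Indeed, for the reversed chain, the time to reach $j$ has mean $O(1/\varepsilon)$ and the sojourn is geometric with parameter $\varepsilon q_j$, while $\varepsilon T\to0$.

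Entry $j$ is thus frozen when the active index leaves $j$. It is present at time $n$ exactly when it has survived every later switch. The coins used for erasure are independent of the chain and of the switches, so the conditional probability of survival is the product in (7).

If the window starts at zero, the same product is an upper bound, because the cache starts empty. This proves (25) and the equality statement. In particular, $E|\mathcal C_n|\le b+o(1)$.

We can now bound the unconditional entropy. Apart from the values and ages of the entries, the state consists of:

- the calibration counts;
- a bounded number of block sums and labels;
- $u_n$, and three test statistics with their alarm bits;
- $\ell_n$, $\mathcal C_n$, and a bit recording whether an entry is learning.

After division by $\eta$ where needed, these are boundedly many integers with second moments at most $L^K$. By (17), their entropy is at most $K\log L$. This also covers the calibration period.

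A frozen entry takes at most $e^{U+K}$ values, and a learning entry at most $e^{KL}$. A learning entry exists only if a switch occurred in the last $T$ steps. That requires a jump or a bad block in the last $T+3w$ steps, which has probability $O(L^{-1/2})$. Therefore
$$H(S_n)\le K\log L+(U+K)E|\mathcal C_n|+K\sqrt L\le(b+o(1))U.\tag{26}$$

Let $\kappa$ be the average $\langle\cdot\rangle$ of the number of entries created per step. The switch of an isolated jump $i\to j$ at $\tau$ creates an entry only if $j\notin\mathcal C_\tau$. The set $\mathcal C_\tau$ is determined before the jump. The Markov property, equality in (25), and (24) give
$$\kappa\le\varepsilon\sum_{i\ne j}q_{ij}\big(\pi_i-z_{ij}(p)+o(1)\big)+K(\varepsilon w)^2\le\varepsilon\big(\Phi(b)+o(1)\big).\tag{27}$$

*Step 4 (error of the active entry):* Put $\widetilde c_n=c_n-a_{\ell_n}$. Let $\gamma_n=1/(t+1)$ if the active entry is learning and has age $t$, and let $\gamma_n=0$ otherwise. Define
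$$\Gamma=\big\langle(|\widetilde c|+\gamma)\chi\big\rangle.$$
This quantity controls the effect of updates made with data from a wrong regime.

Let $E_n$ denote conditioning on $a$, $\alpha_0,\dots,\alpha_n$, and the data and seeds before time $n$. Let $\widetilde c_n^{\,+}$ be the error of the same entry just after the update (13). Projection does not increase the distance to $a_{\ell_n}$, and rounding adds at most $K\varepsilon^3\le K\gamma_n^3$ to its square. Moreover,
$$y_n-\varphi_n'c_n=e_n-\varphi_n'(\widetilde c_n+a_{\ell_n}-\theta_n),\qquad E|\varphi_n|^2=r.$$
Expanding the square gives
$$E_n|\widetilde c_n^{\,+}|^2\le(1-2\gamma_n+K\gamma_n^2)|\widetilde c_n|^2+r\sigma^2\gamma_n^2+K\gamma_n^3+K\gamma_n(|\widetilde c_n|+\gamma_n)\chi_n.\tag{28}$$

Multiply (28) by $t+1$. Since $\widetilde c_n$ is bounded, $\gamma_n|\widetilde c_n|^2\le|\widetilde c_n|^2/L+K\gamma_n1_{\{t<L\}}$. Thus
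$$\begin{aligned}(t+1)E_n|\widetilde c_n^{\,+}|^2-t|\widetilde c_n|^2\le{}&-(1-K/L)|\widetilde c_n|^2+r\sigma^2\gamma_n\\&+K\gamma_n1_{\{t<L\}}+K\gamma_n^2+K(|\widetilde c_n|+\gamma_n)\chi_n.\end{aligned}$$
For each entry, $t|\widetilde c|^2$ starts at zero and stays nonnegative. Also $\sum_{t<T}1/(t+1)\le L$. Taking expectations and summing over the learning steps before time $N$, we obtain
$$\langle|\widetilde c|^2;\text{learning}\rangle\le\kappa(r\sigma^2L+K\log L)+K\Gamma.\tag{29}$$

Next multiply (28) by $(t+1)^2$. This gives
$$(t+1)^2E_n|\widetilde c_n^{\,+}|^2-t^2|\widetilde c_n|^2\le K+KT|\widetilde c_n|\chi_n.$$
The same summation yields $\langle|\widetilde c^{\,+}|^2;\,t=T-1\rangle\le K(\kappa+\Gamma)/T$. Since $\varepsilon\le1/T$, this bound persists after the final rounding to mesh $\sqrt\varepsilon$.

Given any past, the expected time to the next switch is at most $K/\varepsilon$. Indeed, in any $\lceil1/\varepsilon\rceil$ steps, with probability at least $1/K$ the chain spends two consecutive blocks, neither of them bad, in one state other than the present active index.

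Each time a frozen entry ceases to be active, it is erased with probability at least $\delta$. Given the past at the moment of freezing, its expected total active time is thus at most $K/(\delta\varepsilon)$. Hence
$$\langle|\widetilde c|^2;\text{frozen}\rangle\le\frac{K(\kappa+\Gamma)}{\delta\varepsilon T}\le K(\kappa+\Gamma)\sqrt L\log L.\tag{30}$$

It remains to bound $\Gamma$. The crude estimate $\Gamma\le K\langle\chi\rangle\le K\varepsilon w$, inserted in (29) and (30), gives $\langle|\widetilde c|^2\rangle\le K\varepsilon L^2$. Also $\langle\gamma\rangle\le\kappa L\le K\varepsilon L$.

If $n$ is regular and $\chi_n=1$, there is a jump at some $\tau\in(n-3w,n]$ and no switch in $(\tau,n]$. Then (13) implies
$$|\widetilde c_n|+\gamma_n\le|\widetilde c_\tau|+K\gamma_\tau\sum_{k=\tau}^{\tau+3w}(1+|e_k|)+K\sqrt\varepsilon.$$
Both $\widetilde c_\tau$ and $\gamma_\tau$ are determined before the jump. The jump has conditional probability at most $K\varepsilon$, and the later noise is independent of it. Therefore
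$$\Gamma\le K\varepsilon w\big(\langle|\widetilde c|^2\rangle^{1/2}+w\langle\gamma\rangle+\sqrt\varepsilon\big)+K(\varepsilon w)^2=o(\varepsilon).$$
Returning to (27), (29), and (30), we conclude that
$$\langle|\widetilde c|^2\rangle\le\sigma^2\varepsilon L\,\big(r\Phi(b)+o(1)\big).\tag{31}$$

*Step 5 (error while the alarm is on):* Condition on the path of the chain. Between jumps, the calculation leading to (28), applied to (12), gives
$$E_n|u_{n+1}-\theta_n|^2\le(1-\mu)|u_n-\theta_n|^2+K\mu^2.$$
If $\tau$ is the last jump up to time $n$, then whatever the data before $\tau$,
$$E|u_n-\theta_n|^2\le K(1-\mu)^{n-\tau}+K\mu.\tag{32}$$
The $4w$ steps after a jump therefore contribute at most $K(1/\mu+\mu w)=o(L)$ per jump to $\sum_nE|u_n-\theta_n|^2$.

For a test with reference $\psi$, put $Y_n=\varphi_n'(\theta_n-\psi)/\sigma$ and $Y_n^*=\varphi_n'(\theta_n-u_n)/\sigma$. Up to a rounding error of at most $\eta$,
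$$X_n=\tfrac12\big(Y_n^2-(Y_n^*)^2\big)+(Y_n-Y_n^*)e_n/\sigma-\rho.\tag{33}$$
Let $s=1/(1+\delta)$. For all real $Y,Y^*$ we have $s(Y-Y^*)^2-(Y^*)^2\le Y^2/\delta$. As long as $|\theta_n-\psi|\le\rho$, integrating over the Gaussian $e_n$ gives
$$E_ne^{sX_n}\le\exp\big(K\rho^2/\delta-s(\rho-\eta)\big)\le1.$$
By the maximal inequality for nonnegative supermartingales, the partial sums of $X$ from a given starting time reach $(1+\delta)^2L$ during such a period with probability at most $\varepsilon^{1+\delta}$.

Suppose there is no jump in the $4w$ steps up to $n$. The three running tests have at most $9w$ starting times in all. The alarm is thus on at $n$ with probability at most $9w\varepsilon^{1+\delta}+3\beta=o(\varepsilon)$. Since $|u_n-\theta_n|$ is bounded,
$$\langle|u-\theta|^2;\text{alarm on}\rangle=o(\varepsilon L).\tag{34}$$

*Step 6 (delay of the alarm):* Keep the path fixed. Consider a jump $i\to j$ at time $\tau$ in block $k$, with no other jump in blocks $k-1,\dots,k+2$. Condition on the data before $\tau$, and suppose that block $k-1$ is not bad. Put
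$$\Delta=|a_j-a_i|,\qquad t_0=2\sigma^2(1+\delta)^3L/\Delta^2.$$

Let $t\ge t_0$ and $\tau+t<(k+3)w$. At time $\tau+t$, the statistic of test $k$ is at least $\sum_{n=\tau}^{\tau+t-1}X_n$. By (33), this sum is at least
$$t\Big(\frac{\Delta^2}{2\sigma^2}-K\rho\Big)+\mathcal M_t-\frac12\sum_{n=\tau}^{\tau+t-1}(Y_n^*)^2,$$
where $\mathcal M_t$ is a mean-zero martingale with variance at most $Kt$.

The first term exceeds the threshold by at least $\delta t/K$, because $t\ge t_0$ and $\rho=o(\delta)$. By (32) and $t\ge L/K$, the last sum has mean at most $K(1/\mu+\mu t)\le K\mu t$. The inequalities of Chebyshev and Markov show that the alarm is off at $\tau+t$ with probability at most
$$\frac K{\delta^2t}+\frac{K\mu}\delta\le\frac{K\mu}\delta.$$

The expected number of times in $[\tau,(k+3)w)$ with the alarm off is therefore at most
$$t_0+1+Kw\mu/\delta=2\sigma^2L/\Delta^2+o(L).$$
By Step 2, at a regular time $|a_{\ell_n}-\theta_n|$ vanishes unless the time lies between an isolated jump and its switch, where it equals that jump's $\Delta$. Jumps occur at rate $\varepsilon\nu$, so
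$$\langle|a_\ell-\theta|^2;\text{alarm off}\rangle\le\varepsilon\nu\big(2\sigma^2L+o(L)\big)+K(\varepsilon w)^2.\tag{35}$$

*Step 7 (conclusion):* We have
$$|c_n-\theta_n|^2\le|\widetilde c_n|^2+K|\widetilde c_n|\chi_n+|a_{\ell_n}-\theta_n|^2.$$
The conditional error of the tracker is thus at most the sum of (31), (34), (35), and $K\Gamma=o(\varepsilon)$. This sum is $\sigma^2\varepsilon L(2\nu+r\Phi(b)+o(1))$, uniformly in $a$ and in the successful calibration. The squared errors are bounded, so Fatou's lemma removes the conditioning. Together with (26), this proves (15). $\square$
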